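# Simultaneous Refinements and the Round Complexity of Learning Horn Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AFP Algorithm learns a Horn formula by refining one stored example at a time. We determine how far such refinements can be made simultaneous when the examples are random. Horn formulas with $n$ variables and $m$ implications can be learned in polynomial time, under every distribution and to any fixed accuracy, with $O(\log(mn)/\log\log(mn))$ rounds of membership queries. The output is a Horn formula with at most $m$ implications. The bound is optimal: under Gap-ETH, no polynomial time learner that outputs a CNF formula can use $o(\log n/\log\log n)$ rounds, even if $m\le n$. Moreover, we show that the AFP Algorithm takes exponential time if it is simply told to refine all the examples that it can.

## 1 Introduction

A *Horn clause* is a disjunction of literals of which at most one is unnegated, and a *Horn formula* is a CNF formula made of such clauses. Clauses with the same negated variables can be grouped into one *implication*. A *membership query* asks whether a given assignment satisfies an unknown target formula. An *equivalence query* proposes a formula and receives a counterexample if there is one.

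Angluin, Frazier and Pitt [AFP92] showed that a Horn formula with $n$ variables and $m$ implications can be learned with $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. Their algorithm stores negative examples and *refines* them by intersecting them with later ones. Its output is in a canonical normal form [GD86, AB11, Maj14]. Replacing equivalence queries by random examples [Ang88] turns it into a PAC learner with membership queries.

The AFP Algorithm is sequential. A counterexample refines at most one stored example, and the next queries depend on the outcome. Asking all membership queries for one counterexample together gives a bound of $O(mn)$ rounds. Balcázar [Bal05, section 7] recorded the question whether several refinements at a time would help. Majdoddin [Maj14], following a remark in [AFP92], showed that the variant AFP\*, which makes all possible refinements, is no better in the worst case.

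Bshouty et al. [BGHM96] saved a logarithmic factor in the number of equivalence queries. For exact learning, Bshouty [Bsh97] showed that many classes of formulas have no efficient parallel learner. Fischlin [Fis01] showed that rounds of queries cannot be reduced for general concept classes if one-way functions exist. Parallel PAC learning goes back to Vitter and Lin [VL92], but we know of no earlier polynomial time PAC learner for Horn formulas with a subpolynomial number of rounds.

Here we show that the number of rounds needed to PAC learn polynomial size Horn formulas by Horn formulas in polynomial time is
$$\Theta(\log n/\log\log n).$$
Sections 2 and 3 prove the upper bound (Theorem 3.3). The learner refines all negative examples at once, each by many other examples, and its whole computation takes polylogarithmic parallel time. It asks polynomially more queries than the AFP Algorithm.

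Section 4 proves the lower bound under Gap-ETH, for all learners that output CNF formulas (Theorem 4.4). Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ it excludes $(\log n)^{1-\kappa}$ rounds, for every $\kappa>0$. Some assumption is necessary, because if $\mathrm P=\mathrm{NP}$, a smallest formula that fits the examples can be found without queries. Section 5 shows that AFP\* takes exponential time.

### 1.1 Preliminaries

Let $V$ be the set of variables, $|V|=n$, and let $F$ denote logical False. We identify an assignment with the set of its true variables, so no assignment contains $F$. Proper inclusion is written $\subset$, and logarithms are to base 2. The target is
$$H^*=\bigwedge_i(\alpha_i\to\beta_i),\qquad \alpha_i\subseteq V,\quad \beta_i\subseteq V\cup\{F\},$$
with at most $m$ implications. For $x\subseteq V$ let
$$\mathrm{viol}(x)=\{i:\alpha_i\subseteq x,\ \beta_i\not\subseteq x\}.$$
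We call $x$ *positive* if this set is empty, and *negative* otherwise. Directly from the definition,
$$i\in\mathrm{viol}(x)\text{ and }\alpha_i\subseteq y\ \Longrightarrow\ i\in\mathrm{viol}(x\cap y),\tag{1}$$
$$\mathrm{viol}(x\cap y)\subseteq\mathrm{viol}(x)\cup\mathrm{viol}(y).\tag{2}$$

A *learner* receives $n,m,\varepsilon,\delta$ and labelled examples drawn independently from an unknown distribution. It asks membership queries in *rounds*: all queries of a round are fixed before any of them is answered. With probability at least $1-\delta$, it must output a hypothesis that disagrees with $H^*$ on a set of probability at most $\varepsilon$.

## 2 Many refinements of one set

We first refine a single set as far as possible.

**Definition 2.1 (Refinement problem).** We are given a set $x\subseteq V$ and a list $U=(u_1,u_2,\dots)$ of at most $N$ subsets of $V$. There is a hidden family $\mathcal A$ of at most $m$ subsets of $V$, and $x$ includes a member of $\mathcal A$.

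1. A *candidate* is an intersection of $x$ with zero or more members of $U$.
2. A candidate is *good* if it includes a member of $\mathcal A$. A *test* tells whether a candidate is good.
3. A *solution* is a good candidate $s$ such that, for each $u\in U$, either $s\subseteq u$ or $s\cap u$ is not good.

Compare this with the search for a maximal independent set by Karp, Upfal and Wigderson [KUW88]. Their method, which adds a random sequence of elements in each round, gives $O(\sqrt N)$ expected rounds. We use random sequences too, but we keep the longest of many trials and use the bound on $|\mathcal A|$.

Let $\lambda\ge4$ be an integer, and let $p$ be the least power of two with $p\ge2N$.

> **Algorithm 1: Refine$(x,U)$**
>
> Set $s\leftarrow x$ and repeat:
>
> 1. Test $s\cap u_j$ for all $j$. Call $u_j$ *live for $s$* if this set is good. For $1\le j\le p$, let $v_j=u_j$ if $u_j$ exists and is live, and let $v_j=V$ otherwise.
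> 2. Test $s\cap v_1\cap\dots\cap v_p$. If it is good, return it.
> 3. For each $k=1,\dots,\lambda p$, draw $\lambda4^\lambda$ tuples from $\{1,\dots,p\}^k$, all uniformly and independently. For each drawn tuple $T$, test $s_T=s\cap\bigcap_{j\in T}v_j$.
> 4. If some $s_T$ is good, take the first such $T$ of the greatest length, and set $s\leftarrow s_T$.

An iteration takes at most three rounds of tests, and $s$ is always good. A returned set is a solution: it is included in every live $u$, and its intersection with any other $u$ lies in $s\cap u$, which is not good.

Let $\Psi(s)$ be the number of pairs $(\alpha,j)$ such that
$$\alpha\in\mathcal A,\qquad \alpha\subseteq s,\qquad u_j\text{ is live for }s,\qquad \alpha\not\subseteq u_j .$$
Then $\Psi(s)\le mN$. A pair counted for a candidate $s'\subseteq s$ is also counted for $s$, so $\Psi$ never increases.

**Lemma 2.2.** *If an iteration starts with $s$, does not return, and ends with $s'$, then $\mathbb E\,\Psi(s')\le(2/\lambda)\Psi(s)$.*

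*Proof.* Let $\alpha$ range over the members of $\mathcal A$ included in $s$. Put $d_\alpha=|\{j:\alpha\not\subseteq v_j\}|$ and $d=\min_\alpha d_\alpha$. Then $\Psi(s)=\sum_\alpha d_\alpha$. As step 2 did not return, $1\le d\le N\le p/2$.

We first show that the chosen tuple is usually long. Let $k_0=\lfloor\lambda p/d\rfloor$, so that $1\le k_0\le\lambda p$. For a random tuple $T$ of length $k_0$, the set $s_T$ is good with probability at least
$$(1-d/p)^{k_0}\ge4^{-k_0d/p}\ge4^{-\lambda},$$
because $1-z\ge4^{-z}$ on $[0,1/2]$. So step 4 chooses a tuple of length at least $k_0$, except with probability at most $e^{-\lambda}\le1/\lambda$.

Now condition on the chosen length being $k\ge k_0$. Let $G_k$ be the set of all tuples $T$ of length $k$ for which $s_T$ is good. The draws are independent, so the chosen tuple is uniform in $G_k$. Deleting the last entry maps $G_{k+1}$ into $G_k$, and hence $|G_{k+1}|\le p|G_k|$.

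Fix $\alpha$. Let $Q$ be the number of pairs $(T,j)$ such that $T\in G_k$ and $(\alpha,j)$ is counted in $\Psi(s_T)$. For such a pair, $u_j$ is live for $s_T$ and therefore for $s$, so $v_j=u_j$. Inserting $j$ into $T$ at any of the $k+1$ positions thus gives a member of $G_{k+1}$. In this new tuple, the inserted entry is the only one whose set does not include $\alpha$. So the new tuple determines $T$, $j$ and the position. It follows that
$$(k+1)Q\le|G_{k+1}|\le p|G_k|.$$
The expected contribution of $\alpha$ to $\Psi(s')$ is therefore
$$\frac{Q}{|G_k|}\le\frac p{k+1}\le\frac d\lambda\le\frac{d_\alpha}\lambda .$$
Summing over $\alpha$ bounds the conditional expectation by $\Psi(s)/\lambda$. The remaining event has probability at most $1/\lambda$, and on it $\Psi(s')\le\Psi(s)$. ∎

**Theorem 2.3.** *Let $0<\eta<1$, $Z\ge\max(16,mN/\eta)$ and $\lambda=\max(4,\lceil\sqrt{\log Z}\rceil)$. With probability at least $1-\eta$, Refine returns a solution within $O(\log Z/\log\log Z)$ rounds and $N\cdot2^{O(\sqrt{\log Z})}$ tests.*

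*Proof.* Regard $\Psi$ as $0$ once the algorithm has returned, and let $r=\lceil\log Z/\log(\lambda/2)\rceil$. By Lemma 2.2, the probability that $\Psi\ge1$ after $r$ iterations is at most $mN(2/\lambda)^r\le\eta$. An iteration that starts with $\Psi=0$ returns in step 2. Each iteration makes $O(N\lambda^24^\lambda)$ tests. ∎

## 3 Refining all sets at once

Fix a sample of $N$ examples. Let $P$ be the set of its positive examples and $Y$ the set of its negative examples. For $s\subseteq V$ put
$$\mathrm{cl}(s)=\bigcap\{z\in P:s\subseteq z\},$$
where the empty intersection is $V\cup\{F\}$. This is the conclusion that the AFP Algorithm attaches to $s$. The map $\mathrm{cl}$ is monotone, every $z\in P$ satisfies $s\to\mathrm{cl}(s)$, and $\beta_i\subseteq\mathrm{cl}(\alpha_i)$ for all $i$.

The obstacle to simultaneous refinement is that $x\cap y$ may be negative only because of an implication that $y$ satisfies. Replacing $y$ by $x\cap y$ then loses the reason why $y$ was negative. We therefore refine by the *positive* examples first. This sorts the negative examples into groups, and within a group the loss does no harm.

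> **Algorithm 2: Parallel AFP**
>
> 1. For all $y\in Y$ in parallel, compute $y'=\mathrm{Refine}(y,P)$. A candidate $s$ passes the test if $s$ is negative.
> 2. For each value $\gamma$ taken by $\mathrm{cl}(y')$, let $U_\gamma=\{y':y\in Y,\ \mathrm{cl}(y')=\gamma\}$.
> 3. For all $y\in Y$ in parallel, compute $y''=\mathrm{Refine}(y',U_\gamma)$, where $\gamma=\mathrm{cl}(y')$. A candidate $s$ passes the test if $s\cap u$ is negative for some $u\in U_\gamma$.
> 4. Output $H=\bigwedge_{y\in Y}\bigl(y''\to\mathrm{cl}(y')\bigr)$, without repetitions.

Each test consists of at most $N$ membership queries, asked in the same round.

**Lemma 3.1.** *Each call in step 1 is a refinement problem. Its solution satisfies $\emptyset\ne\mathrm{viol}(y')\subseteq\mathrm{viol}(y)$, and $\mathrm{cl}(\alpha_i)=\mathrm{cl}(y')$ for every $i\in\mathrm{viol}(y')$.*

*Proof.* A candidate $s$ is an intersection of $y$ with positive examples. By (1) and (2),
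$$\mathrm{viol}(s)=\{i\in\mathrm{viol}(y):\alpha_i\subseteq s\}.$$
So the test is that of the family $\mathcal A=\{\alpha_i:i\in\mathrm{viol}(y)\}$, and the first property of $y'$ follows.

Let $i\in\mathrm{viol}(y')$, and let $z\in P$ include $\alpha_i$. Then $y'\cap z$ is good, so $y'\subseteq z$ because $y'$ is a solution. As $\alpha_i\subseteq y'$, the sets $\alpha_i$ and $y'$ are included in the same members of $P$. ∎

**Lemma 3.2.** *Each call in step 3 is a refinement problem. For its solution there is an index $i$ with*
$$\gamma=\mathrm{cl}(\alpha_i)\qquad\text{and}\qquad y''=\bigcap\{u\in U_\gamma:\alpha_i\subseteq u\}.\tag{3}$$

*Proof.* Let $I=\bigcup_{u\in U_\gamma}\mathrm{viol}(u)$ and $\mathcal A=\{\alpha_i:i\in I\}$. The set $y'$ is negative and belongs to $U_\gamma$, so it includes a member of $\mathcal A$.

A candidate $s$ is an intersection of members of $U_\gamma$. If $u\in U_\gamma$ and $i\in\mathrm{viol}(s\cap u)$, then $\alpha_i\subseteq s$, and $i\in I$ by (2). Conversely, if $\alpha_i\subseteq s$ and $i\in\mathrm{viol}(u)$, then $s\cap u$ is negative by (1). So the test is that of $\mathcal A$.

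Choose $i\in I$ with $\alpha_i\subseteq y''$. Lemma 3.1 gives $\mathrm{cl}(\alpha_i)=\gamma$. If $u\in U_\gamma$ includes $\alpha_i$, then $y''\cap u$ is good, so $y''\subseteq u$. On the other hand, $y''$ is itself an intersection of members of $U_\gamma$, all of which include $\alpha_i$. This proves (3). ∎

**Theorem 3.3 (Upper bound).** *Let $W=16mn/(\varepsilon\delta)$. Horn formulas with at most $m$ implications can be learned from*
$$N=\left\lceil\frac{m(2n+1)+\log(2/\delta)}{\varepsilon}\right\rceil$$
*examples, with $O(\log W/\log\log W)$ rounds and $N^3W^{o(1)}$ membership queries. The output is a Horn formula with at most $m$ implications. The learner is a uniform randomized circuit of size $W^{O(1)}$ and depth $O(\log W/\log\log W)$, with unbounded fan-in gates and gates for membership queries.*

*Proof.* Apply Theorem 2.3 with $\eta=\delta/(4N)$ and $Z=\max(16,4mN^2/\delta)\le W^{O(1)}$, and stop each call of Refine at its bound on rounds. There are at most $2N$ calls, so with probability at least $1-\delta/2$ all of them return solutions. Assume that they do; otherwise the learner outputs True.

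By (3), each implication of $H$ is determined by an index $i$. So $H$ has at most $m$ implications.

Next we show that $H$ fits the sample. Let $y\in Y$, with $i$ and $\gamma$ as in (3). From $\alpha_i\subseteq y''\subseteq y'$ we get $\mathrm{cl}(y'')=\gamma$, so all of $P$ satisfies $y''\to\gamma$. Take $j\in\mathrm{viol}(y')$. By Lemma 3.1, $\beta_j\subseteq\mathrm{cl}(\alpha_j)=\gamma$ and $\beta_j\not\subseteq y$. Since $y''\subseteq y$, the example $y$ violates $y''\to\gamma$.

Up to equivalence there are at most $2^{m(2n+1)}$ formulas with at most $m$ implications. As in [BEHW87], the probability that one of them has error above $\varepsilon$ and fits the sample is at most $2^{m(2n+1)}e^{-\varepsilon N}\le\delta/2$.

The bounds on rounds and queries follow from Theorem 2.3. Between two rounds the algorithm only decodes indices of $\log p$ bits, intersects and compares sets, and selects the first marked entry of a list. Entries of a list are removed by masking them. All of this takes constant depth and polynomial size. ∎

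The output can be put into canonical normal form in polynomial time and without queries [AB11]. If the sample is rich enough, it is already the canonical normal form of the target. We use the normal form with saturated conclusions. In it, $\mathrm{viol}(\alpha_i)=\{i\}$ for all $i$, and $\beta_i$ is the least positive set that includes $\alpha_i$, or $V\cup\{F\}$ if there is none.

**Theorem 3.4.** *Let $H^*$ be in canonical normal form. Suppose that the sample contains every $\alpha_i$, and every $\beta_i$ with $F\notin\beta_i$. If all calls of Refine return, then $H=H^*$ up to the order of implications.*

*Proof.* The assumption gives $\mathrm{cl}(\alpha_i)=\beta_i$. For $y=\alpha_i$, Lemma 3.1 gives $\mathrm{viol}(y')=\{i\}$, so $y'=\alpha_i$ and $\alpha_i\in U_{\beta_i}$. By (3), every implication of $H$ is then of the form $\alpha_i\to\beta_i$. None is missing, because $H$ rejects $\alpha_i$, which violates only the $i$th. ∎

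## 4 Fewer rounds do not suffice

A *system of arity $q$* consists of a set $X$ of unknowns, a finite alphabet, and a list $E$ of constraints. A constraint names $q$ distinct unknowns and lists the assignments to them that it allows. The *size* $\nu$ is $|X|+|E|$ plus the size of the alphabet. The *value* is the largest fraction of constraints satisfied by one assignment.

*Gap-ETH*, in its randomized form, states that there are constants $\rho>0$ and $D$ with the following property. For 3-CNF formulas with $L$ variables and at most $DL$ clauses, no randomized algorithm with time $O(2^{\rho L})$ distinguishes the satisfiable ones from those in which every assignment falsifies at least a $\rho$ fraction of the clauses. We use two known results.

**Theorem 4.1.**

*(a) [Din16, MR17] Assume Gap-ETH. For every $c$ there is $\zeta>0$ such that no randomized algorithm with time $O(\nu^c)$ distinguishes satisfiable systems of arity 2 from those of value at most $\nu^{-\zeta}$.*

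*(b) [DFK+11] For every $0<\kappa<1$ there is $q$ such that it is NP-hard to distinguish satisfiable systems of arity $q$ from those of value at most $2^{-(\log\nu)^{1-\kappa}}$.*

To obtain this form of (a), make the formula regular by the standard linear size reduction. Apply the birthday repetition theorem of [MR17] to its clause-variable game, with sets of $\theta L$ questions. The result has size $2^{O(\theta\log(1/\theta)L)}$, and its value is $1$ in the first case and $2^{-\Omega(\theta^2L)}$ in the second. Then choose $\theta$ small in terms of $c$.

Throughout this section, fix a polynomial time learner for $m=n$ and $\varepsilon=\delta=1/10$ that outputs CNF formulas and uses $r(n)=o(\log n/\log\log n)$ rounds. We shall hide a solution of a system in a Horn formula, behind a sequence of random obstacles. The learner can pass only one obstacle per round, so we can answer its queries without knowing the solution. Its hypothesis will nevertheless reveal an assignment of substantial value.

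Obstacles at increasing scales appear in the lower bounds of [KUW88]. Our decoding of the hypothesis is of the kind used in [ABMP01, DS04]. Compare also the hardness of proper learning without queries in [ABF+08].

**The system.** Take a satisfiable system of fixed arity and large size $\nu$. By adding symbols that no constraint allows, make the alphabet $\mathbb Z_\nu$. Add one new unknown to all constraints, the same for each. Replace each allowed tuple $(z_1,z_2,\dots)$ by all tuples $(g,z_1+g,z_2+g,\dots)$ with $g\in\mathbb Z_\nu$. Subtracting the symbol of the new unknown from all the others shows that this does not change the value of any system. From now on $X$, $E$ and $q$ refer to the new system.

A *label* is a member of $\Lambda=X\times\mathbb Z_\nu$, and we view assignments to unknowns as sets of labels. The shifts of one solution give $\nu$ pairwise disjoint solutions $\sigma_g\subseteq\Lambda$, for $g\in\mathbb Z_\nu$. Put
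$$n=\nu^{2q+2},\qquad r=r(n),\qquad K=\lceil\log^2\nu\rceil,\qquad t=\lfloor\nu/(2K^r)\rfloor,\qquad t_j=tK^j.$$
Since $K^r=\nu^{o(1)}$, we have $t\ge\nu/(4K^r)$. Also $t_r<\nu$.

**The obstacles.** For $1\le j\le r$ and $1\le i\le K$, choose $D_{j,i}\subseteq\Lambda$ by taking each label with probability $1/(2t_{j-1})$, all choices being independent. A set $R\subseteq\Lambda$ *passes level $j$* if $R\cap D_{j,i}=\emptyset$ for some $i$. It is *free* if it passes all $r$ levels. For every fixed $R$,
$$\begin{aligned}|R|\le t_{j-1}&\ \Longrightarrow\ \Pr[R\text{ fails level }j]\le2^{-K},\\ |R|>t_j&\ \Longrightarrow\ \Pr[R\text{ passes level }j]\le K\exp(-K/2).\end{aligned}\tag{4}$$
Both bounds are $\nu^{-\omega(1)}$.

**The target.** There is a variable $a_\ell$ for each label $\ell$. There is a variable $b_{e,\pi}$ for each constraint $e$ and each assignment $\pi$ that $e$ allows. Let $H_0$ consist of the clauses
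$$b_{e,\pi}\to a_\ell\quad(\ell\in\pi),\qquad\qquad b_{e,\pi'}\wedge\bigwedge_{\ell\in\pi}a_\ell\to b_{e,\pi},$$
for all $e$ and all $\pi,\pi'$ allowed by $e$. The target $H^*$ consists of $H_0$ and the clauses
$$\bigwedge_{\ell\in D_{1,i_1}\cup\dots\cup D_{r,i_r}}a_\ell\ \wedge\ \bigwedge_{e\in E}b_{e,\sigma_g|e}\ \to\ F,\tag{5}$$
for all $g\in\mathbb Z_\nu$ and $i_1,\dots,i_r\in\{1,\dots,K\}$. Here $\sigma_g|e$ is the restriction of $\sigma_g$ to the unknowns of $e$.

There are at most $q\nu^{q+1}+\nu^{2q+1}+\nu K^r\le n$ clauses and fewer than $n$ variables. We add unused variables to reach $n$. They are false in all examples and are ignored in queries.

For $R\subseteq\Lambda$ let
$$x_R=\{a_\ell:\ell\notin R\}\cup\{b_{e,\pi}:\pi\cap R=\emptyset\}.$$
Let $x_{R,e}$ be $x_R$ without the variables $b_{e,\pi}$ of the one constraint $e$. Both sets satisfy $H_0$. We note three properties.

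- **(A)** If a model of $H_0$ contains no variable $b_{e,\pi}$ for some constraint $e$, it is positive. In particular, $x_{R,e}$ is positive.
- **(B)** Every other model $x$ of $H_0$ equals $x_R$, where $R=\{\ell:a_\ell\notin x\}$.
- **(C)** If $R$ is not free, then $x_R$ is positive. If $R$ is free and $|R|<\nu$, then $x_R$ is negative.

Property (A) and the first half of (C) follow from (5), and (B) follows from the clauses of $H_0$. For the second half of (C), a set of fewer than $\nu$ labels misses one of the $\nu$ disjoint sets $\sigma_g$.

**The distribution.** Let $\mu$ be the distribution on labels that chooses a constraint, one of its unknowns, and a symbol, each uniformly. Let $R$ be the set of $t$ independent samples from $\mu$, and let $e$ be an independent uniform constraint. An example is $x_R$ or $x_{R,e}$, each with probability $1/2$.

**Lemma 4.2.** *Without knowing a solution, one can compute in randomized polynomial time a CNF formula $h$ such that, with probability at least $9/10-o(1)$,*
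$$\Pr_{R,e}\,[\,x_R\nvDash h\ \text{ and }\ x_{R,e}\vDash h\,]\ge7/10.\tag{6}$$

*Proof.* Choose the sets $D_{j,i}$ and run the learner. Label the examples $x_R$ negative and the examples $x_{R,e}$ positive. Answer a query of round $j$ as follows.

1. If it violates $H_0$, answer negative.
2. If it falls under (A), answer positive.
3. Otherwise it is some $x_R$, by (B). Answer negative exactly if $|R|\le t_j$ and $R$ passes the levels $1,\dots,j$.

This uses no solution. We claim that with probability $1-o(1)$ all labels and answers are those of $H^*$.

The sets $R$ in the examples have at most $t_0$ members and are independent of the levels. By (4), all of them are free with probability $1-o(1)$. Their labels are then correct by (A) and (C).

In this simulation, the queries of round $j$ are determined by the examples, the coins of the learner and the levels below $j$. So they are independent of the levels $j,\dots,r$. By (4) and a union bound over the polynomially many queries, with probability $1-o(1)$ the following holds for every round $j$ and every query $x_R$ of that round:

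- If $|R|>t_j$, then $R$ fails level $j$.
- If $|R|\le t_j$, then $R$ passes the levels $j+1,\dots,r$.

In that case we answer negative exactly when $R$ is free, and then $|R|\le t_r<\nu$. By (C), the answers are correct. This proves the claim.

So with probability $1-o(1)$ the simulation coincides with the true run on $H^*$ that uses the same coins and examples. Hence its output $h$ has error at most $1/10$ with probability at least $9/10-o(1)$. For such an $h$,
$$\Pr[R\text{ is free and }x_R\vDash h]+\Pr[x_{R,e}\nvDash h]\le2/10 .$$
By (4) and Markov's inequality, with probability $1-o(1)$ the levels satisfy $\Pr_R[R\text{ is not free}]\le1/10$. Together these give (6). ∎

For a clause $C$ of $h$, let $\Lambda_C$ be the union of all $\pi$ such that a literal $\neg b_{e,\pi}$ occurs in $C$. Give each unknown, independently, a uniformly random one of its labels in $\Lambda_C$, or the symbol $0$ if it has none. Let $\mathrm{val}(C)$ be the expected fraction of satisfied constraints. This number can be computed in polynomial time, and it is at most the value of the system.

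**Lemma 4.3.** *If $h$ has $\nu^{O(1)}$ clauses and satisfies (6), then it has a clause $C$ with*
$$\mathrm{val}(C)\ge\tfrac13\,(12K^{r+1})^{-q}.$$

*Proof.* If $x_R$ falsifies $C$, then $R\cap\Lambda_C=\emptyset$. This event has probability $(1-\mu(\Lambda_C))^t$. So the probability that $x_R$ falsifies some clause with $\mu(\Lambda_C)>K/t$ is at most $\nu^{O(1)}\exp(-K)=o(1)$. By (6) and averaging, there are a set $R$ and a clause $C$ such that

- $x_R$ falsifies $C$,
- $\mu(\Lambda_C)\le K/t$, and
- $x_{R,e}$ satisfies $C$ for at least $2/3$ of the constraints $e$.

The set $x_{R,e}$ arises from $x_R$ by making variables $b_{e,\pi}$ false. So for each of these constraints $e$, the clause $C$ contains a literal $\neg b_{e,\pi}$. Thus $e$ allows an assignment $\pi\subseteq\Lambda_C$.

Let $w_e$ be the number of labels in $\Lambda_C$ that belong to the unknowns of $e$. The mean of $w_e$ over all constraints is
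$$q\nu\,\mu(\Lambda_C)\le q\nu K/t\le4qK^{r+1}.$$
So at most $1/3$ of the constraints have $w_e>12qK^{r+1}$. Hence at least $1/3$ of the constraints allow some $\pi\subseteq\Lambda_C$ and have $w_e\le12qK^{r+1}$. By the inequality of the arithmetic and geometric means, the random assignment chooses this $\pi$ with probability at least $(w_e/q)^{-q}\ge(12K^{r+1})^{-q}$. ∎

**Theorem 4.4 (Lower bound).** *Consider polynomial time learners that output CNF formulas and that learn Horn formulas with $n$ variables and at most $n$ clauses, with $\varepsilon=\delta=1/10$.*

*(a) Under Gap-ETH, no such learner uses $o(\log n/\log\log n)$ rounds.*

*(b) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no such learner uses $O((\log n)^{1-\kappa})$ rounds, for any $0<\kappa<1$.*

*Proof.* Given any system, run the simulation of Lemma 4.2 and output the largest $\mathrm{val}(C)$. If the learner exceeds its time or its rounds, or yields no clause, output $0$. We need not know $r$, as we can try all values with $K^r\le\nu/4$ and keep the largest output.

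This takes time $O(\nu^c)$, where $c$ depends only on the learner and the arity. The output never exceeds the value of the system. By Lemmas 4.2 and 4.3, on a large satisfiable system the output is at least
$$2^{-O((r+1)\log\log\nu)}$$
with probability at least $2/3$.

In case (a) this bound is $\nu^{-o(1)}$. It eventually exceeds $\nu^{-\zeta}$ for every $\zeta>0$, contradicting Theorem 4.1(a). In case (b) it eventually exceeds $2^{-(\log\nu)^{1-\kappa/2}}$. Theorem 4.1(b), applied with $\kappa/2$, then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

Theorem 4.4 permits any polynomial number of queries and CNF hypotheses of any polynomial size. Whether it extends to hypotheses that are arbitrary circuits is left open.

## 5 All refinements with each negative counterexample

The AFP Algorithm keeps a list $O$ of negative sets and the set $P$ of positive counterexamples. Its hypothesis is $\bigwedge_{s\in O}(s\to\mathrm{cl}(s))$. Given a negative counterexample $y$, it takes the first $s\in O$ such that $s\cap y$ is negative and $s\cap y\subset s$, and replaces $s$ by $s\cap y$. If there is no such $s$, it appends $y$ to $O$. The algorithm AFP\* of [Maj14] replaces all such $s$. It has no protection against the loss described in section 3, and the cost is exponential.

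**Theorem 5.1.** *For the target $\bigwedge_{i=1}^m(a_i\to b_i)$ over the $3m$ variables $a_i,b_i,c_i$, there is a run of AFP\* with at least $2^{m+1}-2$ equivalence queries.*

*Proof.* We give a positive counterexample whenever one exists. Each of these enlarges $P$ and leaves $O$ unchanged, so after finitely many of them the target implies the hypothesis. At that point a negative set $y$ is a counterexample, provided that for each $s\in O$ with $s\subseteq y$ there is a positive $z$ with $s\subseteq z\subseteq y$. Indeed, $z$ satisfies the hypothesis, so $\mathrm{cl}(s)\subseteq z\subseteq y$.

Put
$$z_i=\{a_j,b_j,c_j:j<i\},\qquad y_i=z_i\cup\{a_i\},\qquad x_i=y_i\cup\{c_i\}.$$
Then $z_i\subset y_i\subset x_i\subset z_{i+1}$. The sets $z_i$ are positive, and the sets $x_i,y_i$ are negative. Let $S_{m+1}$ be the empty sequence, and let
$$S_i=(x_i,\ S_{i+1},\ y_i,\ S_{i+1}).$$

We show the following by downward induction on $i$. If all members of $O$ are subsets of $z_i$, then $S_i$ can be given as the next negative counterexamples. Afterwards the old members are unchanged, and all new members include $y_i$.

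First, $x_i$ is a counterexample, as $z_i$ shows. It includes all members of $O$, so it refines none and is appended. Now all members are subsets of $z_{i+1}$, and $S_{i+1}$ can be given. After that, every new member properly includes $y_i$. So $y_i$ is a counterexample, again by $z_i$. It leaves the old members unchanged and refines all the new ones to $y_i$. All members are once more subsets of $z_{i+1}$, and $S_{i+1}$ can be given a second time. This completes the induction.

The list $O$ is empty at the start, so $S_1$ can be given. Its length is $2^{m+1}-2$. ∎
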